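# An All-or-Nothing Threshold for Learning a Discriminative Projection of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discriminative projection and representation-based classification (DPRC) framework learns a projection under which every class reconstructs itself linearly. We ask how many training classes are needed to learn such a projection. In our model each class has $t$ samples in $\mathbb R^r$. They span an $s$-dimensional subspace after an unknown projection to $\mathbb R^d$, and they are Gaussian noise in the remaining directions. The integers $1\le s<\min\{d,t\}$ are fixed and $r$ is large. Let $m_*=\lfloor d(r-d)/((t-s)(d-s))\rfloor+1$. With $m_*$ classes in general position, the projection is almost surely determined. With $m_*-1$ classes, a uniformly random projection, and an explicit Gaussian model of the latent classes, every estimator has expected squared overlap $O(r^{-1/2})$ with the truth. In the minimax sense, a single class therefore separates vanishing correlation from exact recovery. For $s=t-1$, globally minimizing the unregularized DPRC reconstruction residual attains the threshold. Any fixed proportional surplus of classes makes recovery stable under sufficiently small noise.

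**Key words.** discriminative projection, representation-based classification, sample complexity, all-or-nothing transition, second moment method

**AMS subject classifications.** 62H30, 62C20, 60B20, 68T10

## 1. Introduction and related works

Representation-based classifiers, such as that of Wright et al. [22], assume that the images of one subject lie near a low-dimensional subspace. When the raw images do not, one may learn a linear map after which they do. Qiu and Sapiro [18] used a nuclear norm criterion for this purpose. In the DPRC framework, Deng, Peng, and Zhu [8] learn $P\in\mathbb R^{r\times d}$ with $P^TP=I_d$ by minimizing a Fisher-type term plus the error of reconstructing each projected sample from the other samples of its class. They analyze the convergence of an augmented Lagrangian method for this problem.

We study a statistical question about the reconstruction term. Suppose that there is a projection under which each class of $t$ samples has rank $s$. *How many classes must the training set contain before this projection can be learned?*

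The range of $P$ has $d(r-d)$ degrees of freedom, and each class imposes $(t-s)(d-s)$ conditions. This suggests exact recovery from

$$m_*:=\left\lfloor \frac{d(r-d)}{(t-s)(d-s)}\right\rfloor+1 \tag{1.1}$$

classes. With one class fewer, the count leaves only boundedly many degrees of freedom, so one might expect a good approximation. That is what happens for random linear equations. In noiseless real phase retrieval, a correlated estimate already exists from about half as many measurements as unknowns [13]. We show that in the present problem $m_*-1$ classes may not suffice to find even one direction correlated with $P$.

All-or-nothing transitions were found in sparse regression by Gamarnik and Zadik [9] and by Reeves, Xu, and Zadik [19], and in sparse tensor estimation by Niles-Weed and Zadik [15]. These results concern discrete priors and locate the transition up to a factor $1+o(1)$. For dense signals, the limiting errors in generalized linear and multi-index models are described in [2, 4], and algorithmic thresholds for weak recovery in [12, 21]. They are stated in terms of the limiting ratio of sample size to dimension. Much finer sample counts are known for exact recovery in some noiseless models [23], but failure of exact recovery does not exclude a correlated estimate.

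The closest work on projections is that of Montanari and Zhou [14], who study which distributions arise as projections of a Gaussian cloud. They prove a dimension-counting obstruction, and their explicit converse bounds assume a finite $\chi^2$ divergence. This assumption fails for laws carried by matrices of low rank. Our rank conditions define Schubert varieties, for which Bürgisser and Lerario [5] studied expected numbers of real intersection points. Subag [20] applied the second moment method to the zeros of Gaussian polynomial systems. For subspace methods, Nokleby, Rodrigues, and Calderbank [16] bound the number of subspaces that a classifier can distinguish, and Haeffele, You, and Vidal [10] exhibit degenerate minimizers of self-expressive losses. To our knowledge, the threshold for learning the projection has not been determined before, even to first order.

We prove the following for fixed $d,t,s$ and large $r$, with Gaussian nuisance directions.

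1. From $m_*$ noise-free classes in general position, the projection is recovered exactly. For $s=t-1$, it is the only zero of the unregularized DPRC reconstruction residual.
2. For an explicit Gaussian model of the latent classes, $m_*-1$ classes allow neither a correlated estimate nor a consistent test against pure noise. This is the main result. It includes the case where the numbers of equations and unknowns are equal.
3. With any fixed proportional surplus of classes, recovery is stable under a small noise level that does not depend on $r$.

### 1.1. Notations

Let $\mathrm{St}(r,d)=\{P\in\mathbb R^{r\times d}:P^TP=I_d\}$, and let $\mathrm{Gr}(s,d)$ be the set of $s$-dimensional subspaces of $\mathbb R^d$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A standard Gaussian matrix has independent $N(0,1)$ entries. Throughout,

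$$k=\min\{d,t\},\qquad 1\le s<k,\qquad a=t-s,\qquad b=d-s,\qquad c=k-s .$$

Constants $C$ depend only on $d,t$. Positive constants $K,\kappa$ may also depend on other fixed parameters, but never on $r$. Their values may change from line to line. "With high probability" refers to $r\to\infty$.

### 1.2. Organization

Section 2 gives the model and the theorems. Section 3 proves recovery above the threshold, and section 4 proves impossibility below it. Section 5 contains concluding remarks.

## 2. The model and main results

### 2.1. Latent classes and reconstruction residuals

Let $P\in\mathrm{St}(r,d)$ be unknown. The training set is $X=[X_1,\dots,X_m]$, where

$$X_i=PH_i+(I-PP^T)N_i\in\mathbb R^{r\times t}. \tag{2.1}$$

Here $N=[N_1,\dots,N_m]$ is standard Gaussian, and the latent classes $H_i\in\mathbb R^{d\times t}$ have a common law $\mu$. The matrices $N,H_1,\dots,H_m$ are independent.

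We call $\mu$ *admissible* if $H\sim\mu$ has rank $s$ almost surely, $\mathbb E\|H\|_F^2<\infty$, and the column space and row space of $H$ each have a density on the corresponding Grassmannian.

The lower bound uses the admissible law $\mu_\lambda$ of

$$H=\begin{cases}\lambda\,G_0(I_t-\Pi), & t\le d,\\ \lambda\,(I_d-\Pi)G_0, & t>d,\end{cases} \tag{2.2}$$

where $\lambda>0$, $G_0\in\mathbb R^{d\times t}$ is standard Gaussian, and $\Pi$ is an independent uniformly random orthogonal projector of rank $c$ on $\mathbb R^k$. In the first case the samples are linear combinations of $s$ Gaussian prototypes. In the second they are independent Gaussian points in a random $s$-dimensional subspace.

For $t=d$ the two expressions in (2.2) have the same law. Indeed, a square random matrix that is orthogonally invariant on both sides has the same law as its transpose.

For a candidate $B\in\mathrm{St}(r,d)$, define

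$$R(B)=\sum_{i=1}^m\sum_{l>s}\sigma_l(B^TX_i)^2,\qquad 
\Theta_\eta(B)=\sum_{i=1}^m\min_{\operatorname{diag}(Z_i)=0}\Big\{\|B^TX_i(I-Z_i)\|_F^2+\eta\|Z_i\|_F^2\Big\}.$$

The function $\Theta_\eta$ is the reconstruction residual of [8, (3.2)], minimized over the coefficients. It tests for a linear dependence in each class, so it corresponds to the case $s=t-1$. In that case $t\le d$, and

$$R\le\Theta_0\le\Theta_\eta,\qquad \Theta_0(P)=0\ \text{ almost surely}. \tag{2.3}$$

The first inequality follows from $\|I-Z_i\|_F\ge1$. For the last statement, the kernel of $H_i$ is almost surely spanned by a vector $u$ with no zero entry, and we take $(Z_i)_{lj}=-u_l/u_j$ for $l\ne j$.

### 2.2. The threshold

**Theorem 2.1 (all).** *Let $\mu$ be admissible, $r\ge d^2(ab+1)$, and $m\ge m_*$. For every $P$, almost surely, the zeros of $R$ are exactly the matrices $B$ with $BB^T=PP^T$. If $s=t-1$, the same holds for $\Theta_0$. If $X$ is replaced by the pure noise $N$, then $R$ almost surely has no zero.*

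**Theorem 2.2 (nothing).** *There is $\lambda_0=\lambda_0(d,t)>1$ with the following property. Fix a rational $\lambda\in(1,\lambda_0)$, let $\mu=\mu_\lambda$, and let $P$ be uniform on $\mathrm{St}(r,d)$ and independent of the other variables. Then the following hold for all large $r$ and all $m\le m_*-1$.*

(1) *Every estimator $\hat P(X)\in\mathrm{St}(r,d)$ satisfies $\mathbb E\|\hat P^TP\|_F^2\le K/\sqrt r$.*

(2) *Every Borel set $E$ satisfies $\Pr(X\in E)\le K\Pr(N\in E)^{1/2}+K/r$.*

Consequently, the minimax value of $\mathbb E\|\hat P\hat P^T-PP^T\|_F^2$, over all $P$ and all admissible $\mu$, is $0$ at $m=m_*$. At $m=m_*-1$ it is $2d-O(r^{-1/2})$, and $2d$ is the largest possible loss. For example, when $d=t=2$ and $s=1$, exact recovery is possible from $2r-3$ classes, whereas $2r-4$ classes may give only vanishing correlation.

Part (1) extends to randomized estimators by conditioning, so it remains true if noise is added to $X$. On the other side, small noise changes the threshold only slightly.

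**Theorem 2.3 (stability).** *Let $\mu$ be admissible, $\alpha>d/(ab)$, $\gamma>0$, and $m=\lceil\alpha r\rceil$. There is $\varepsilon_0>0$, independent of $r$, with the following property. Fix $0\le\varepsilon\le\varepsilon_0$ and compute $R$ from $X+\varepsilon G$, where $G$ is an independent standard Gaussian matrix. With high probability, every global minimizer $\hat P$ of $R$ satisfies $\|\hat P\hat P^T-PP^T\|\le\gamma$. If $s=t-1$, the same holds for $\Theta_\eta$ with any fixed $0<\eta\le\varepsilon_0$.*

## 3. Recovery above the threshold

### 3.1. Exact recovery

The proof is a dimension count, in which we must include competitors that share some directions with $P$.

*Proof of Theorem 2.1.* Identify $\operatorname{range}P$ with $\mathbb R^d$. For a $j$-dimensional subspace $J\subset\mathbb R^d$, call class $i$ *regular for $J$* if the orthogonal projection of $H_i$ onto $J$ has rank $j':=\min\{j,s\}$.

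For fixed $J$, irregularity confines the column space of $H_i$ to a proper algebraic subset of $\mathrm{Gr}(s,d)$. Since $J$ has only $j(d-j)<d^2$ parameters, the tuples of column spaces for which some $J$ has $d^2$ irregular classes form a semialgebraic set of positive codimension. By admissibility, we may fix $H_1,\dots,H_m$ so that every $J$ has fewer than $d^2$ irregular classes.

Consider the subspaces $S\in\mathrm{Gr}(d,r)$ for which $J=S\cap\operatorname{range}P$ has a given dimension $j<d$. They form a semialgebraic set of dimension $(d-j)(r-d+j)$. Choose an orthonormal basis $B$ of $S$ whose first $j$ vectors span $J$. The first $j$ rows of $B^TX_i$ are then fixed, and the other $d-j$ rows are a surjective affine function of $N_i$.

For a regular class, take the quotient by the span of the first $j$ rows. The condition $\operatorname{rank}B^TX_i\le s$ says that a $(d-j)\times(t-j')$ matrix has rank at most $s-j'$. Its codimension is

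$$(t-s)(d-j-s+j')=a\min\{b,d-j\}. \tag{3.1}$$

If $j=0$, all classes are regular, and the total codimension is $mab>d(r-d)$. If $j\ge1$, then $\min\{b,d-j\}\ge b(d-j)/(d-1)$. The total codimension is therefore at least

$$\frac{d-j}{d-1}(m-d^2)ab>\frac{d-j}{d-1}\big(d(r-d)-d^2ab\big)\ge(d-j)r .$$

In both cases it exceeds the dimension of the family of subspaces $S$. Hence the matrices $N$ that admit a competitor form a semialgebraic set of positive codimension, which has measure zero.

Since $R(P)=0$, this proves the first assertion, and (2.3) gives the second. For pure noise, the count made for $j=0$ applies to every $S$. ∎

### 3.2. Stability

We replace the dimension count by a covering argument, in the spirit of the outer bounds in [14].

*Proof of Theorem 2.3.* For any $r\times d$ matrix $B$, let $\phi(B)=(R(B)/m)^{1/2}$, computed from the noise-free data. With high probability $\|X\|,\|G\|\le K\sqrt m$, and we work on this event. Then $\phi$ is $K$-Lipschitz in the Frobenius norm, and the noise changes it by at most $K\varepsilon$ on $\mathrm{St}(r,d)$. A minimizer of the noisy $R$ thus has $\phi(\hat P)\le2K\varepsilon$.

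Now let $s=t-1$. The noisy $\Theta_\eta(P)$ is a sum of independent, identically distributed terms. With $Z_i$ as in the proof of (2.3), the $i$th term is at most

$$\min\big\{\|H_i+\varepsilon P^TG_i\|_F^2,\ \varepsilon^2\|P^TG_i(I-Z_i)\|_F^2+\eta\|Z_i\|_F^2\big\}.$$

Its mean tends to zero as $\varepsilon,\eta\to0$, by dominated convergence. By (2.3) and the law of large numbers, a minimizer of the noisy $\Theta_\eta$ also has $\phi(\hat P)$ below any prescribed positive constant with high probability, once $\varepsilon_0$ is small.

*Claim.* For every $\zeta\in(0,1)$ there is $\delta=\delta(\zeta)>0$ such that, with high probability, $\phi(B)>\delta$ for all matrices

$$B=[PA_1,\ PA_2+W],$$

where $0\le j<d$, $A_1\in\mathrm{St}(d,j)$, $\|A_2\|\le1$, $P^TW=0$, and all $d-j$ singular values of $W$ lie in $[\zeta,1]$.

We first deduce the theorem, assuming without loss that $\gamma<1$. Choose $\gamma=\gamma_0>\dots>\gamma_d>0$ with $K\sqrt{2d}\,\gamma_{l+1}\le\delta(\gamma_l)/2$. Suppose that the largest sine of the principal angles between $\hat P$ and $P$ exceeds $\gamma$. Then one of the $d$ intervals $(\gamma_{l+1},\gamma_l]$ contains none of the sines. Replace each principal vector of $\hat P$ with sine at most $\gamma_{l+1}$ by its partner in $\operatorname{range}P$. The result is a matrix $B$ as in the claim, with $\zeta=\gamma_l$ and $\phi(B)\le\phi(\hat P)+\delta(\gamma_l)/2$. This is a contradiction once $\phi(\hat P)\le\min_l\delta(\gamma_l)/2$.

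To prove the claim, fix $j$, put $j'=\min\{j,s\}$, and choose $\omega>0$ with $(1-3\omega)\alpha ab/d>1$. If $j\ge1$, choose $\tau>0$ such that

$$\Pr\big(\sigma_{j'}(A_1^TH)\le\tau\big)\le\omega/2\quad\text{for all }A_1 .$$

Such a $\tau$ exists by compactness, since these probabilities are upper semicontinuous in $A_1$ and decrease to zero with $\tau$. For $j=0$, conditions involving $A_1$ are omitted. Below, $K$ does not depend on $\delta$.

Take a product $\delta$-net of the allowed triples $(A_1,A_2,W)$. It has at most $(K/\delta)^{(d-j)r+d^2}$ points, and the number of values of $A_1$ does not depend on $r$. If the claim fails, some net point has $\phi(B)\le K\delta$. By the law of large numbers and Markov's inequality, outside an event of vanishing probability, at least $(1-3\omega)m$ classes then satisfy

$$\sigma_{j'}(A_1^TH_i)>\tau,\qquad \|B^TX_i\|\le K,\qquad \sigma_{s+1}(B^TX_i)\le K\delta. \tag{3.2}$$

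Fix $B$ and $H_i$ satisfying the first condition. Let $T\in\mathrm{St}(t,t-j')$ span the kernel of $A_1^TH_i$, and let $Y=A_2^TH_i+W^TN_i$ be the lower block of $B^TX_i$. Under (3.2) there is $U\in\mathrm{St}(t,a)$ with $\|B^TX_iU\|\le K\delta$. The upper block gives $\|(I-TT^T)U\|\le K\delta$. Hence, for small $\delta$, the matrix $YT$ has norm at most $K$, and norm at most $K\delta$ on some $a$-dimensional subspace.

Given $H_i$, the matrix $YT$ has a density bounded in terms of $\zeta$. A $\delta$-net of $\mathrm{Gr}(a,t-j')$ now bounds the conditional probability of (3.2) by

$$K\delta^{a(d-j)-a(s-j')}\le K\delta^{ab(d-j)/d},$$

where we used (3.1). The classes are conditionally independent. The union bound over net points and sets of classes is therefore at most

$$(K/\delta)^{(d-j)r+d^2}\,2^m\big(K\delta^{ab(d-j)/d}\big)^{(1-3\omega)m}.$$

By the choice of $\omega$, this tends to zero for a small fixed $\delta$. ∎

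## 4. Impossibility below the threshold

An estimator or a test may ignore classes, so we assume $m=m_*-1$. Thus $mab\le d(r-d)$, and $m$ is of order $r$.

We use the conditional second moment method; see, e.g., [3, 15]. Given $P$, the law of $X$ is singular, so we first add noise of size $\varepsilon$. We show that the second moment stays bounded even when $\log(1/\varepsilon)$ is any fixed power of $r$. Noise this small can then be removed.

### 4.1. The smoothed model

Put $\beta=\lambda^2-1\in(0,1/2]$ and $M=\beta(I-\Pi)-\Pi$, so that $\|M\|=1$. Let $\Pi_i,M_i$ be the copies belonging to class $i$. For $0<\varepsilon\le1/2$, set

$$\rho=(1+\varepsilon^2)^{-1},\qquad X^\varepsilon=\sqrt\rho\,(X+\varepsilon G).$$

Constants in this section do not depend on $\varepsilon$. Given $P$ and the $\Pi_i$, the blocks $X_i^\varepsilon$ are independent centered Gaussians. Their covariances are

$$I+\rho\,PP^T\otimes M_i\quad(t\le d),\qquad I+\rho\,PM_iP^T\otimes I_t\quad(t>d). \tag{4.1}$$

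If $t\le d$, let $\mathcal G$ be the whole probability space. If $t>d$, let

$$\mathcal G=\Big\{\Big\|\frac1m\sum_i\Pi_i-\frac bdI_d\Big\|\le\beta^3\Big\}.$$

Hoeffding's inequality gives $\Pr(\mathcal G^c)\le Ke^{-\kappa r}$. We take $r$ so large that $\Pr(\mathcal G)\ge1/2$.

Let $\mathbb E_0$ denote expectation under the standard Gaussian law. Let $\ell_P$ be the density, relative to that law, of $X^\varepsilon$ given $P$ and $\mathcal G$. Define

$$\mathcal K(P,P')=\mathbb E_0[\ell_P\ell_{P'}].$$

To compute this kernel we use a standard Gaussian integral. For symmetric $A,A'$ of norm less than one,

$$\mathbb E_0\left[\frac{dN(0,I+A)}{dN(0,I)}\,\frac{dN(0,I+A')}{dN(0,I)}\right]=\det(I-AA')^{-1/2}. \tag{4.2}$$

### 4.2. The kernel estimate

Let $\Pi',M'$ be independent copies of $\Pi,M$. For $0\le x<1$, put

$$L(x)=-\log(1-x),\qquad g(x)=\det(I_k-xMM')^{-1/2}.$$

**Lemma 4.1.** *If $|p-d|\le1/2$, then*

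$$\log\mathbb E\,g(x)^p\le\frac{c(p-s)}2L(x)-\beta x+C\big(\beta^2+|p-d|\big)x .$$

*Proof.* Write $\Pi=UU^T$ with $U$ uniform on $\mathrm{St}(k,c)$, and let $T=U^T\Pi'U$. Put

$$y=\frac{(1+\beta)^2x}{(1+\beta x)^2},\qquad\text{so that}\qquad 1-y=\frac{(1-x)(1-\beta^2x)}{(1+\beta x)^2}. \tag{4.3}$$

By the principal angle decomposition, $\mathbb R^k$ almost surely splits into $\min\{c,s\}$ invariant planes, on which $\Pi$ and $\Pi'$ have rank one, and a remainder of dimension $|s-c|$. On the plane belonging to an eigenvalue $\tau$ of $T$, the matrix $MM'$ has trace $(1+\beta)^2\tau-2\beta$ and determinant $\beta^2$. This plane contributes $(1+\beta x)^2(1-y\tau)$ to $\det(I-xMM')$.

If $s\ge c$, each remaining dimension contributes $1-\beta^2x$. If $c>s$, it contributes $1-x$ and carries an eigenvalue $1$ of $T$. By (4.3), in both cases

$$\det(I-xMM')=(1-\beta^2x)^{s-c}(1+\beta x)^{2c}\det(I_c-yT). \tag{4.4}$$

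For $\Sigma\succ0$, the subspace $\Sigma^{-1/2}\operatorname{range}U$ has density $\det(\Sigma)^{c/2}\det(V^T\Sigma V)^{-k/2}$ relative to the uniform law, where $V$ is an orthonormal basis of the subspace [7]. Condition on $\Pi'$ and take $\Sigma=I-y\Pi'$. Then $\det\Sigma=(1-y)^c$ and $U^T\Sigma U=I-yT$. For the transformed subspace,

$$\det(V^T\Sigma V)=\det(U^T\Sigma^{-1}U)^{-1}=\frac{(1-y)^c}{\det((1-y)I+yT)} .$$

Changing the measure therefore gives

$$\mathbb E\det(I-yT)^{-p/2}=(1-y)^{-c(p-s)/2}F,\qquad F:=\mathbb E\det\big((1-y)I+yT\big)^{(p-k)/2}.$$

Together with (4.3) and (4.4), this yields the identity

$$\mathbb E\,g(x)^p=(1-x)^{-c(p-s)/2}\,(1-\beta^2x)^{-s(p-c)/2}\,(1+\beta x)^{-cs}\,F. \tag{4.5}$$

If $p\ge k$, then $F\le1$. Otherwise put $\vartheta=(k-p)/2$. Since $k\le d$, we have $0<\vartheta\le|p-d|/2\le1/4$. The determinant of $T$ has Wilks's distribution, that of a product of independent $\mathrm{Beta}(l/2,s/2)$ variables for $l=1,\dots,c$. Hence $\mathbb E(\det T)^{-1/4}\le C$. Convexity, first in $y$ and then in $\vartheta$, gives

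$$F\le1+y\big(\mathbb E(\det T)^{-\vartheta}-1\big)\le1+C\vartheta y .$$

Take logarithms in (4.5), and use $y\le4x$ and $cs\ge1$. ∎

Let $Q=\rho P^TP'$, let $x_1\ge\dots\ge x_d$ be the eigenvalues of $QQ^T$, and put $L_j=L(x_j)$.

**Proposition 4.2.** *If $\beta>0$ is small enough in terms of $d,t$, there is $\kappa_1>0$ such that*

$$\mathcal K(P,P')\le4\exp\Big\{m\Big[\frac{ab}{2d}\sum_jL_j-\kappa_1(L_1-L_d)-\kappa_1\sum_jx_j\Big]\Big\}.$$

*Proof.* Apply Hölder's inequality with the slightly unequal exponents

$$\frac1{p_1}=\frac1d+\beta^2,\qquad \frac1{p_d}=\frac1d-\beta^2,\qquad \frac1{p_j}=\frac1d\quad(1<j<d).$$

Then $|p_j-d|\le C\beta^2$. By Lemma 4.1, the coefficient of $L_j$ is $\frac c2(1-s/p_j)$. For small $\beta$ we obtain

$$\log\mathbb E\prod_jg(x_j)\le\frac{cb}{2d}\sum_jL_j-\frac{\beta^2}2(L_1-L_d)-\frac\beta{2d}\sum_jx_j. \tag{4.6}$$

(i) Suppose $t\le d$. By (4.1) and (4.2), $\mathcal K=(\mathbb E\prod_jg(x_j))^m$. Since $c=a$, the assertion follows from (4.6).

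(ii) Suppose $t>d$, so that $c=b$. Let $\mathcal G'$ be the event $\mathcal G$ for the independent copies $\Pi_i'$. By (4.1) and (4.2),

$$\mathcal K\le4\,\mathbb E\Big[1_{\mathcal G}1_{\mathcal G'}\prod_iD_i^{-t/2}\Big],\qquad D_i=\det(I_d-M_iQM_i'Q^T)>0 .$$

We split the exponent as $t=d+(t-d)$. For a class with $d$ samples, the two constructions in (2.2) have the same law, and hence the same kernel. Therefore

$$\mathbb E\,D_i^{-d/2}=\mathbb E\prod_jg(x_j). \tag{4.7}$$

The remaining factor is bounded pointwise. Hua's inequality [11] states that $\det(I-A^TB)^2\ge\det(I-A^TA)\det(I-B^TB)$ for square matrices of norm less than one. With $A=M_iQ$ and $B=QM_i'$, it gives

$$D_i^2\ge\det(I-M_iSM_i)\det(I-M_i'S'M_i'),\qquad S=QQ^T,\quad S'=Q^TQ .$$

Write $\Pi_i=UU^T$. Since $M_i^2=\beta^2I+(1-\beta^2)\Pi_i$,

$$\det(I-M_iSM_i)=\det(I-\beta^2S)\det(I-U^T\tilde SU),\qquad \tilde S=(1-\beta^2)S(I-\beta^2S)^{-1}\preceq S .$$

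Moreover, $-\log\det(U^T(I-S)U)\le\operatorname{tr}(\Pi_iL(S))$. To see this, choose the basis $U$ so that $U^T(I-S)U$ is diagonal, and apply Jensen's inequality to each diagonal entry. Thus

$$-\log\det(I-M_iSM_i)\le2\beta^2\operatorname{tr}S+\operatorname{tr}(\Pi_iL(S)).$$

On $\mathcal G$, the matrix $m^{-1}\sum_i\Pi_i-(b/d)I$ has trace zero and norm at most $\beta^3$. Its inner product with $L(S)$ equals that with $L(S)-L_dI$, and so is at most $d\beta^3(L_1-L_d)$. The same bounds hold for the primed factors. On $\mathcal G\cap\mathcal G'$ we conclude that

$$-\frac1m\sum_i\log D_i\le\frac bd\sum_jL_j+d\beta^3(L_1-L_d)+2\beta^2\sum_jx_j. \tag{4.8}$$

Bound $\prod_iD_i^{-(t-d)/2}$ by (4.8), drop the indicators, and apply independence, (4.7), and (4.6). The coefficient of $\sum_jL_j$ becomes

$$\frac{b^2+(t-d)b}{2d}=\frac{ab}{2d}.$$

For small $\beta$, the two error terms of (4.8) are absorbed by the negative terms of (4.6). ∎

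This fixes $\lambda_0$.

### 4.3. The second moment

**Proposition 4.3.** *Let $P,P'$ be independent and uniform. For all large $r$ and all $0<\varepsilon\le1/2$,*

$$\mathbb E\Big[\mathcal K(P,P')\,e^{\kappa r\|P^TP'\|_F^2}\Big]\le K\big(1+e^{-\kappa r}\log^d(1/\varepsilon)\big).$$

*Proof.* The squared cosines $y_1\ge\dots\ge y_d$ of the principal angles have density

$$c_r\prod_jy_j^{-1/2}(1-y_j)^{(r-2d-1)/2}\prod_{j<l}(y_j-y_l),$$

where $c_r=C\,\Gamma_d(r/2)/\Gamma_d((r-d)/2)\le Cr^{d^2/2}$ and $\Gamma_d$ is the multivariate gamma function; see [1]. We have $x_j=\rho^2y_j$ with $1/2\le\rho^2<1$. Up to a constant factor, the same expression in $x$ therefore bounds the density of $x$, which is supported in $[0,\rho^2]^d$.

Multiply this bound by that of Proposition 4.2. Since $mab\le d(r-d)$, the resulting power of each $(1-x_j)^{-1}$ is at most $(d+1)/2$. Also $x_j-x_l\le x_j(1-x_l)\le x_1e^{-L_d}$. Hence

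$$\begin{aligned}\prod_j(1-x_j)^{-(d+1)/2}\prod_{j<l}(x_j-x_l)&\le x_1^{d(d-1)/2}\exp\Big\{\frac{d(d+1)}2L_1-\frac{d(d-1)}2L_d\Big\}\\&\le x_1^{d(d-1)/2}\,e^{d^2(L_1-L_d)}\prod_j(1-x_j)^{-1}.\end{aligned}$$

For large $r$, the factor $e^{d^2(L_1-L_d)}$ is absorbed by $e^{-\kappa_1m(L_1-L_d)}$. Choose $\kappa$ so that $\kappa r\|P^TP'\|_F^2\le\frac12\kappa_1m\sum_jx_j$. The expectation is then at most

$$Kr^{d^2/2}\int_{\rho^2\ge x_1\ge\dots\ge x_d\ge0}x_1^{d(d-1)/2}\prod_j\frac{e^{-\kappa_1mx_j/2}}{x_j^{1/2}(1-x_j)}\,dx .$$

On $x_1\le1/2$, rescaling by $m$ bounds the integral by $Km^{-d^2/2}$. On $x_1>1/2$, the inequality $1-\rho^2\ge\varepsilon^2/2$ bounds it by $Ke^{-\kappa_1m/4}\log^d(1/\varepsilon)$. The assertion follows after decreasing $\kappa$. ∎

### 4.4. Removing the smoothing

The next proof combines Gaussian integration by parts with polynomial anticoncentration, a method used by Nourdin and Poly [17]. We need to track its dependence on the dimension. The Carbery–Wright inequality [6] states that a nonzero polynomial $f$ of degree at most $D$ in independent standard Gaussians satisfies

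$$\Pr\big(|f|\le u\,(\mathbb Ef^2)^{1/2}\big)\le C_0Du^{1/D},\qquad u>0, \tag{4.9}$$

with an absolute constant $C_0$.

**Lemma 4.4.** *There is $K_0$ such that the following holds for all large $r$ and $\varepsilon=\exp(-r^{K_0})$. If $\varphi$ is Borel with $|\varphi|\le1$, and $\psi$ is either $1$ or an entry of $PP^T$, then*

$$\big|\mathbb E\big[\psi\,(\varphi(X+\varepsilon G)-\varphi(X))\big]\big|\le r^{-3}.$$

*Proof.* (i) We first write the model as a rational function of a standard Gaussian vector $\xi$. For a matrix $Y$ of full column rank, put $\pi(Y)=Y(Y^TY)^{-1}Y^T$. Let $\xi$ consist of $\Gamma\in\mathbb R^{r\times d}$, matrices $Y_i\in\mathbb R^{r\times t}$, and matrices $\Gamma_i$, of size $t\times s$ if $t\le d$ and $r\times s$ otherwise. Set $\Psi=\pi(\Gamma)$ and

$$F_i(\xi)=(I-\Psi)Y_i+\begin{cases}\lambda\,\Psi Y_i\,\pi(\Gamma_i),&t\le d,\\ \lambda\,\pi(\Psi\Gamma_i)\,Y_i,&t>d.\end{cases}$$

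Then $(\Psi,F)$ has the law of $(PP^T,X)$.

Call a polynomial in the $O(r^2)$ variables $\xi$ *moderate* if it has degree at most $r^K$ and integer coefficients whose absolute values sum to at most $\exp(r^K)$. After enlarging $K$, this property is preserved by derivatives and by sums, products, and determinants of polynomial size. A moderate polynomial $f$ has $\mathbb E|f|\le\exp(r^K)$, again with a larger $K$. If $f\ne0$, then $\mathbb Ef^2\ge1$, as one sees from a top-degree term of its Hermite expansion.

Since $\lambda$ is rational, the entries of $F$ and $\Psi$ are moderate polynomials divided by one moderate polynomial $q\neq 0$. Let $A=q^2DF$, where $DF$ is the Jacobian matrix, and let $\Delta=\det(AA^T)$. Then $\Delta$ and the entries of $A$ are moderate.

(ii) We show that $\Delta\not\equiv0$. Otherwise, by the Jacobian criterion, the entries of $F$ are algebraically dependent. So $h(X)=0$ almost surely for some nonconstant polynomial $h$.

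Fix $r$ and let $\varepsilon\to0$. Then $\mathbb E|h(X^\varepsilon)|=O(\varepsilon)$. Hence $X^\varepsilon$ lies in $E_\varepsilon=\{|h|\le\sqrt\varepsilon\}$ with probability tending to one, also conditionally on $\mathcal G$. By (4.9), the standard Gaussian measure of $E_\varepsilon$ is $O(\varepsilon^{1/(2\deg h)})$. The Cauchy–Schwarz inequality and Proposition 4.3 give

$$\Pr(X^\varepsilon\in E_\varepsilon\mid\mathcal G)^2=O\big(\varepsilon^{1/(2\deg h)}\log^d(1/\varepsilon)\big)\to0,$$

which is a contradiction.

(iii) Put $f=q\Delta$ and $\chi=f^2/(f^2+\delta)$, where $0<\delta<1$. We have

$$\mathbb E(1-\chi)\le\delta^{1/2}+\Pr(|f|\le\delta^{1/4}).$$

By (4.9) and $\mathbb Ef^2\ge1$, we can choose $\delta=\exp(-r^{K})$ so that $\mathbb E(1-\chi)\le r^{-3}/4$.

For a fixed $w\in\mathbb R^{rtm}$, define the vector field

$$V=\frac{\psi\,q^4\Delta\,A^T\operatorname{adj}(AA^T)\,w}{f^2+\delta}.$$

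Its numerator is a polynomial divisible by $q^3$, and $DF\,V=\chi\psi w$ wherever $q\ne0$.

Suppose first that $\varphi$ is smooth with bounded gradient. Because of the factor $q^3$, the field $\varphi(F+uw)V$ extends by zero to a $C^1$ field across $\{q=0\}$. The field and its derivatives have polynomial growth. Gaussian integration by parts gives

$$\frac d{du}\mathbb E\big[\chi\psi\,\varphi(F+uw)\big]=\mathbb E\big[\varphi(F+uw)\,(\langle\xi,V\rangle-\operatorname{div}V)\big].$$

The right side is at most $\delta^{-2}\exp(r^K)\|w\|_2$ in absolute value. Integrating over $u\in[0,1]$ and enlarging $K$, we get

$$\big|\mathbb E\big[\psi\,(\varphi(F+w)-\varphi(F))\big]\big|\le\tfrac12r^{-3}+\exp(r^K)\|w\|_2 .$$

This bound involves no derivative of $\varphi$, so it extends to Borel $\varphi$ by approximation. Take $w=\varepsilon G$, average over $G$, and choose $K_0$ large. ∎

### 4.5. Proof of Theorem 2.2

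Take $\varepsilon$ from Lemma 4.4. The right side of Proposition 4.3 is then bounded in $r$. Let $\Lambda=\int\ell_P\,dP$ be the density of $X^\varepsilon$ given $\mathcal G$, relative to the standard Gaussian law.

(1) Work conditionally on $\mathcal G$, and let $P'$ be an independent draw from the posterior law of $P$ given $X^\varepsilon$. The triple $(P,P',X^\varepsilon)$ has density $\ell_P\ell_{P'}/\Lambda$. Split according to whether $\Lambda\le z$, and apply Proposition 4.3. For $u,z>0$ this gives

$$\Pr\big(\|P^TP'\|_F^2>u\big)\le z+z^{-1}Ke^{-\kappa ru}.$$

Choose $z=e^{-\kappa ru/2}$ and integrate over $u$. We obtain

$$\mathbb E\big\|\mathbb E[PP^T\mid X^\varepsilon]\big\|_F^2=\mathbb E\|P^TP'\|_F^2\le K/r .$$

Hence every estimator based on $X^\varepsilon$, or equivalently on $X+\varepsilon G$, satisfies

$$\mathbb E\|\hat P^TP\|_F^2=\mathbb E\big\langle\hat P\hat P^T,\mathbb E[PP^T\mid X^\varepsilon]\big\rangle\le\sqrt{dK/r}.$$

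Removing the conditioning on $\mathcal G$ costs at most $Ke^{-\kappa r}$. Now apply Lemma 4.4 to each of the $r^2$ terms of $\langle\hat P\hat P^T,PP^T\rangle$. It shows that replacing the input $X+\varepsilon G$ by $X$ costs at most $1/r$. This proves (1).

(2) Proposition 4.3 gives $\mathbb E_0\Lambda^2\le K$. By Lemma 4.4 and the Cauchy–Schwarz inequality,

$$\Pr(X\in E)\le r^{-3}+\Pr(\mathcal G^c)+K\Pr(\rho^{-1/2}N\in E)^{1/2}.$$

By Pinsker's inequality, the total variation distance between the laws of $\rho^{-1/2}N$ and $N$ is $O(r\varepsilon^2)$. This proves (2). ∎

## 5. Conclusions

For fixed latent dimension, class size, and class rank, and with Gaussian nuisance directions, we have determined the number of classes needed to learn a discriminative projection in high dimension. In the minimax sense, the number (1.1) is necessary for any nonvanishing correlation and sufficient for exact recovery. When each class carries one linear dependence, the global minimizer of the unregularized DPRC reconstruction residual needs exactly this many classes.

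The lower bound is a worst-case statement over latent laws, and other admissible laws may permit partial recovery earlier. The upper bounds concern global minimizers of the reconstruction term alone. We do not analyze the Fisher term of [8], or claim that its algorithm finds these minimizers. It remains open whether a polynomial-time method attains (1.1), and whether the transition stays one class wide when $d$ grows with $r$.

## References

[1] P.-A. Absil, A. Edelman, and P. Koev, *On the largest principal angle between random subspaces*, Linear Algebra Appl., 414 (2006), pp. 288–294.

[2] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová, *The committee machine: Computational to statistical gaps in learning a two-layers neural network*, in Advances in Neural Information Processing Systems, 2018.

[3] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu, *Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization*, IEEE Trans. Inform. Theory, 64 (2018).

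[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, Proc. Natl. Acad. Sci. USA, 116 (2019), pp. 5451–5460.

[5] P. Bürgisser and A. Lerario, *Probabilistic Schubert calculus*, J. Reine Angew. Math., 760 (2020), pp. 1–58.

[6] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

[7] Y. Chikuse, *The matrix angular central Gaussian distribution*, J. Multivariate Anal., 33 (1990), pp. 265–274.

[8] K. Deng, Z. Peng, and W. Zhu, *A discriminative projection and representation-based classification framework for face recognition*, SIAM J. Imaging Sci., 13 (2020), pp. 1446–1466.

[9] D. Gamarnik and I. Zadik, *High dimensional linear regression with binary coefficients: Mean squared error and a phase transition*, in Conference on Learning Theory, 2017.

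[10] B. D. Haeffele, C. You, and R. Vidal, *A critique of self-expressive deep subspace clustering*, in International Conference on Learning Representations, 2021.

[11] L.-K. Hua, *Inequalities involving determinants*, Acta Math. Sinica, 5 (1955), pp. 463–470.

[12] F. Krzakala, P. Mergny, and V. Piccolo, *Spectral phase transitions in Gaussian multi-index models*, arXiv:2608.12183, 2026.

[13] M. Mondelli and A. Montanari, *Fundamental limits of weak recovery with applications to phase retrieval*, Found. Comput. Math., 19 (2019), pp. 703–773.

[14] A. Montanari and K. Zhou, *Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks*, arXiv:2206.06526, 2022.

[15] J. Niles-Weed and I. Zadik, *The all-or-nothing phenomenon in sparse tensor PCA*, arXiv:2007.11138, 2020.

[16] M. Nokleby, M. Rodrigues, and R. Calderbank, *Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers*, IEEE Trans. Inform. Theory, 61 (2015), pp. 2133–2147.

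[17] I. Nourdin and G. Poly, *Convergence in total variation on Wiener chaos*, Stochastic Process. Appl., 123 (2013), pp. 651–674.

[18] Q. Qiu and G. Sapiro, *Learning transformations for clustering and classification*, J. Mach. Learn. Res., 16 (2015), pp. 187–225.

[19] G. Reeves, J. Xu, and I. Zadik, *The all-or-nothing phenomenon in sparse linear regression*, arXiv:1903.05046, 2019.

[20] E. Subag, *Concentration for the zero set of large random polynomial systems*, arXiv:2303.11924, 2023.

[21] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, and F. Krzakala, *Fundamental computational limits of weak learnability in high-dimensional multi-index models*, arXiv:2405.15480, 2024.

[22] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma, *Robust face recognition via sparse representation*, IEEE Trans. Pattern Anal. Mach. Intell., 31 (2009), pp. 210–227.

[23] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, *Lattice-based methods surpass sum-of-squares in clustering*, in Conference on Learning Theory, 2022.
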